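# A Superlinear Time–Space Lower Bound for Oblivious Collaborative Filtering in Planted Partition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dense planted bisection model with $n$ people and $m=\Theta(n)$ movies, where the two edge probabilities differ by at most a fixed multiple of $m^{-1/2}$. For a large enough multiple, singular vectors reveal most of the partition. We show that no linear-time algorithm with $o(nm)$ bits of memory gains a constant advantage over random guessing, provided the sequence of entries it reads does not depend on the data. With $n^{2-\epsilon}$ bits it needs $\Omega(nm\sqrt{\log n/\log\log n})$ reads. If the graph is scanned in a bounded number of orders, for instance by people and by movies, then $\Omega(\log n)$ scans are needed, which matches the power method. A bound of $\Omega(\sqrt{\log n/\log\log n})$ scans also holds when the adjacency lists visited in each scan are chosen adaptively at its start. We give an application to Latent Semantic Indexing (LSI).

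## 1 Introduction

A recommendation system often keeps a few numbers per person and per movie in main memory and reads the ratings from disk. Dubhashi, Laura and Panconesi [12] showed that on a planted model this can be enough. In their model, $n$ people and $m\le n$ movies are each split into two color classes. Like-colored pairs are joined with probability $p$ and the others with probability $r$. Their greedy algorithm finds the classes in linear time when $p-r\ge m^{-1/2+\epsilon}$. Its implementation stores the graph twice, sorted by people and by movies, and works with both copies.

Their work suggests that such algorithms might replace spectral methods wherever those succeed. Singular vectors find most of the partition as soon as $(p-r)\sqrt m$ is a large constant, but the power method reads the data $\Theta(\log n)$ times. Can an algorithm with small memory reach the same range in linear time?

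In this paper we show that it cannot if it is *oblivious*, that is, if the sequence of entries it reads is independent of the data. The sequence is otherwise arbitrary and may depend on random bits. Computation is free. This class contains the algorithm of [12], the power method, and stochastic gradient methods that reshuffle the data before each epoch.

Assume that $n=O(m)$, that $p$ and $r$ are bounded away from 0 and 1, and that $p-r=O(m^{-1/2})$. Suppose an algorithm with $S\ge n$ bits makes $P$ scans of the data, in $D$ different orders. We prove (Theorem 1) that the expected squared correlation of its output with the planted partition is at most
$$(2D)^{O(DP)}\sqrt{S/nm}.$$
For constant correlation this has three consequences.

- An oblivious linear-time algorithm needs $\Omega(nm)$ bits, a constant fraction of the input size.
- With $S\le n^{2-\epsilon}$, an oblivious algorithm needs time $\Omega(nm\sqrt{\log n/\log\log n})$.
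- With $S\le n^{2-\epsilon}$ and boundedly many orders, $\Omega(\log n)$ scans are needed. This is tight when $(p-r)\sqrt m$ is a large constant and $S$ is at least a large multiple of $n\log^2n$.

The theorem also covers scans that visit adjacency lists in an order computed from the memory at the start of the scan. Each such scan counts as a new order. We do not treat algorithms that choose every single read adaptively. For unrestricted $D$, a gap remains between our bound and $\log n$.

### 1.1 Relation to Past Research

The algorithm of [12] adapts that of Condon and Karp [10]. Thresholds for the bipartite model were studied by Florescu and Perkins [15]. Streaming algorithms for block models appear in [17, 21].

Logarithmic lower bounds are known for particular kinds of computation. Simchowitz, El Alaoui and Recht [19] prove one for algorithms that access a spiked matrix through matrix–vector products. They show that each product multiplies the information about the spike by a bounded factor, and our recursion follows this plan. Dey [11] locates the logarithmic threshold of Oja's algorithm. In our setting the memory may hold an arbitrary function of what has been read.

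Multi-pass memory bounds for arbitrary algorithms are known for tensor PCA [13], planted bicliques and related problems [16], and Max-Cut [14]. They concern repeated passes over one stream. The stream can then be cut into disjoint blocks, which stay independent given the hidden structure and the recorded memory states. This independence fails as soon as two orders are used. Two stretches of the computation share entries, and one can even encrypt its findings with a key that the other reads later.

Overlapping reads are the subject of time–space bounds for branching programs, both oblivious [2, 4] and general [1, 7]. From this work we take the idea of classifying entries by the time segments that read them. Our general bound has the same form as that of Beame, Saks, Sun and Vee [7] for their functions. Those proofs fix almost all of the input, which here would disclose the partition. Our main new step is a coupling (§ 4.4) that needs only the entries read together with a given class. We know of no earlier superlinear bound for oblivious algorithms on a planted partition model.

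## 2 Planted Models

In the *bicategorical planted model*, $n$ and $m$ are even. The colorings $\tau\in\{\pm1\}^n$ of the people and $\sigma\in\{\pm1\}^m$ of the movies are independent and uniform among balanced colorings. A *position* is a person–movie pair. Independently at each position, the adjacency matrix has a 1 with probability $p$ if the colors agree and $r$ otherwise. For a fixed constant $\kappa$ we assume
$$m\le n\le\kappa m,\qquad 1/\kappa\le r<p\le1-1/\kappa,\qquad p-r\le\kappa/\sqrt m. \tag{1}$$

An algorithm outputs unit vectors $u\in\mathbb R^n$ and $v\in\mathbb R^m$. Their *overlap* is
$$\mathrm{ov}=\max\{\langle\tau,u\rangle^2/n,\ \langle\sigma,v\rangle^2/m\}.$$
Classifying a fraction $\frac12+\delta$ of either side correctly gives overlap at least $4\delta^2$.

We prove the lower bound in a Gaussian model from which this one can be simulated. Pair up the people at random, do the same for the movies, and disclose the pairing. Index the pairs by $[N]$, where $N=(n+m)/2$. Choose $z\in\{\pm1\}^N$ uniformly, and give the two members of pair $i$ the colors $z_i$ and $-z_i$. The resulting colorings are uniform and balanced.

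A position $e$ now has two distinct *endpoints* $i,j\in[N]$, and at most four positions have the same endpoints. Put $z_e=z_iz_j$. The product of the colors at $e$ is $\chi_ez_e$, for a known sign $\chi_e$. Define $h_0$ and $\lambda$ by $\Phi(h_0+\lambda)=p$ and $\Phi(h_0-\lambda)=r$, where $\Phi$ is the normal distribution function. Let
$$X_e=\lambda z_e+W_e,$$
with independent standard Gaussians $W_e$. The indicators of $h_0+\chi_eX_e>0$ have exactly the law of the adjacency matrix, so we may let the algorithm read $X_e$ itself. By (1), $\lambda^2N\le\theta$ for a constant $\theta=\theta(\kappa)\ge1$.

For a set $U$ of positions and $x\in\mathbb R^U$, let $J(x)$ be the symmetric $N\times N$ matrix whose $(i,j)$ entry is $\lambda\sum x_e$, summed over the $e\in U$ with endpoints $i,j$. Then
$$\|J(x)\|_F\le3\lambda|x|. \tag{2}$$
Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm. For a symmetric matrix $J$, let $\nu_J$ be the distribution on $\{\pm1\}^N$ proportional to $\exp(\frac12z^\top Jz)$. For a fixed set $U$, the law of $z$ given $X_U$ is $\nu_{J(X_U)}$.

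## 3 The Algorithms

An algorithm has a state of $S$ bits and free access to random bits. On reading an entry, it updates the state by an arbitrary function of the state, the entry, its position and the step number. The output is a function of the final state. The reads are grouped into $P$ *scans* of two kinds.

**Fixed scan.** This is a sequence of at most $nm$ positions, with repetitions allowed. It may depend on the random bits but not on the data.

**Indexed scan.** From its current state, the algorithm computes a sequence of at most $n+m$ vertices. It then reads their rows or columns in that order.

The kind of each scan does not depend on the data. The *variety* $D\le P$ is an upper bound on the number of distinct fixed scans plus the number of indexed scans in a run. An oblivious algorithm making $T$ reads has $D\le P=\lceil T/nm\rceil$. An algorithm that alternates between two sorted edge lists has $D=2$.

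For comparison, we record the standard upper bound.

**Proposition 1.** *There is an absolute constant $C_0$ such that, if $n\ge m$ and $(p-r)\sqrt m\ge C_0$, then overlap $0.99$ is achieved with probability $1-o(1)$ using $D=1$, $P=O(\log n)$ and $S=O(n\log^2n)$.*

*Proof.* One scan finds the average entry of the adjacency matrix $A$. Let $\bar A$ be $A$ with this average subtracted from every entry. With probability $1-o(1)$,
$$\|\bar A-\tfrac{p-r}2\tau\sigma^\top\|\le2\|A-\mathbb E[A\mid\tau,\sigma]\|=O(\sqrt n).$$
For large $C_0$, the perturbation bounds of Weyl and Wedin show that the top singular value of $\bar A$ is at least twice the next, and that its right singular vector $v_1$ has overlap at least $0.995$.

Start from a vector with independent entries uniform in $\{1,\dots,n^2\}$. Its norm is at most $n^3$, and its inner product with $v_1$ is at least 1 in absolute value with probability $1-o(1)$. Hence $O(\log n)$ multiplications by $nm\bar A$ and its transpose suffice. Each takes one scan, and all numbers are integers of $O(\log^2n)$ bits. ∎

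## 4 Analysis

### 4.1 Overview

Fix the pairing and the random bits. Until Theorem 1, assume that $N$ is large and $D\le\log N$. The letter $C$ denotes constants depending only on $\theta$. We use only that there are at most $2N^2$ positions, and that a scan lists at most $2N^2$ positions or $2N$ vertices.

We track what the past states reveal about $z$ to an observer who may also inspect a small set of entries. We also track the *noise field* $J(W)z$. This is the noise in the statistic that compares the edges from a vertex to the two true classes. The analysis shows the following.

- If the states leave the law of the noise field almost unchanged, they reveal little about $z$.
- The change in this law is at most the sum of the changes in certain *cells* of positions, each conditioned on all other entries.
- The change in a cell is controlled by what is known about $z$ from the states and the entries read together with that cell.
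- To these entries we may add all those read most recently. The most recent states then become redundant, which gives a recursion in time.

We write $\mathcal L$ for laws, $\mathrm{KL}$ for relative entropy, and $\mathcal W$ for the quadratic Wasserstein distance. We use the variational inequality
$$\mathbb E_\rho f\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^f \tag{3}$$
and Talagrand's inequality [20]: if $\gamma$ is Gaussian with identity covariance, then
$$\mathcal W(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma). \tag{4}$$

### 4.2 Segments and Cells

Let $w$ be a large integer constant, chosen in Proposition 2, and put $a=Dw^2$. Cut each scan into $a$ consecutive *segments*, cutting equal fixed scans in the same way. A fixed segment has at most $3N^2/a$ positions. An indexed segment visits vertices belonging to a set $I\subseteq[N]$ of at most $3N/a$ indices. We enlarge it to $R(I)$, the set of all positions with an endpoint in $I$. Counting repeated fixed scans once, there are at most $Da$ segments.

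Group the segments of each scan into $w$ *windows* of $Dw$ consecutive segments. For $0\le t\le Pw$, the *transcript* $\pi_t$ lists the states at the ends of all segments in the first $t$ windows. It has at most $s:=PaS\ge N$ bits. Until Theorem 1 we also assume $s\le N^2$. The segments of window $t$ are determined by $\pi_{t-1}$.

The *segments at time $t$* are the fixed segments of the whole run, together with the indexed segments of the first $t$ windows. A position is *busy* if it lies in more than $Dw$ fixed segments. An index is *busy at time $t$* if more than $Dw$ indexed segments at time $t$ visit it. There are at most $2N^2/w$ busy positions and $2N/w$ busy indices. Let $B_t$ consist of the busy positions and the positions with a busy endpoint. These sets increase with $t$.

A set of positions is *small* if it has the form $U_0\cup R(I)$, where $U_0$ is the union of the busy positions and some fixed segments, and
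$$|U_0|\le8N^2/w,\qquad |I|\le11N/w.$$

An *atom* is a maximal set of positions lying in exactly the same fixed segments. Divide $[N]$ into $w$ fixed blocks of size at most $\lceil N/w\rceil$. The *type* of an index at time $t$ consists of its block and the set of indexed segments at time $t$ that visit it. A *cell* at time $t$ is a maximal set of positions outside $B_t$ having the same atom and the same unordered pair of endpoint types. The number of cells is at most
$$\Gamma=w^2(Da+1)^{3Dw}.$$

A segment at time $t$ that meets a cell contains it. There are at most $Dw$ such fixed segments and $2Dw$ such indexed segments. The *neighborhood* of the cell is the union of these segments, the segments of window $t$, and $B_t$. Adding the sizes shows that it is small. The cells at time $t$ and their neighborhoods are determined by $\pi_{t-1}$.

Finally, a *piece* is the set of positions in one atom that join $I$ to $I'$, where $I$ and $I'$ are equal or disjoint and each lies within a block. Removing a small set from a cell leaves a piece, possibly empty.

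### 4.3 Small Sets

Let $z^j$ denote $z$ with coordinate $j$ flipped. Call a symmetric matrix $J$ *$K$-tame* if the following hold for every distribution $\rho$ on $\{\pm1\}^N$.

**(T1)** For every positive semidefinite $M$,
$$\mathbb E_\rho\,z^\top Mz\le K\big(\|M\|\,\mathrm{KL}(\rho\|\nu_J)+\operatorname{tr}M\big).$$

**(T2)** If $\rho$ is proportional to $F\nu_J$ with $F>0$, then
$$\mathrm{KL}(\rho\|\nu_J)\le K\Big(1+\mathbb E_\rho\sum_j\big(\log F(z)-\log F(z^j)\big)_+^2\Big).$$

The next proposition is proved in § 5.

**Proposition 2.** *There are constants $w$, $K$ and $0<\xi\le\frac12$, depending only on $\theta$, such that for every $z$ the following hold with probability $1-O(N^{-10})$.*

*(a) For every small $U$ and every symmetric $Y$ with $\|Y\|\le2\xi$, the matrix $J(X_U)+Y$ is $K$-tame.*

*(b) For every piece $c$, we have $\|J(X_c)\|\le\xi$.*

Call the failure of (a) or (b) the *exceptional event*. On it we will use crude bounds of order $N(1+\lambda^2|X|^2)$. This quantity has second moment $O(N^4)$, so by Cauchy–Schwarz the exceptional event contributes $O(1)$ to our expectations.

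For a transcript $\pi$ and a small set $U$ determined by it, define
$$\mathcal I(\pi,U)=\mathbb E\,\mathrm{KL}\big(\mathcal L(z\mid\pi,X_U)\,\big\|\,\nu_{J(X_U)}\big).$$
For a fixed $U$, this is the mutual information of $z$ and $\pi$ given $X_U$. Our measure of progress is
$$\Psi_t=\max\mathcal I(\pi_t,U),$$
where the maximum is over all rules choosing a small set $U\supseteq B_t$ as a function of $\pi_t$. Clearly $\Psi_0=0$.

For a set $c$ of positions, let $g^c=J(W_c)z$ be its noise field. Let $\gamma_{c,z}$ be the law of $J(W'_c)z$ for fresh standard Gaussian noise $W'$, with $c$ and $z$ held fixed.

### 4.4 A Coupling Argument

The following lemma is the heart of the proof. The only property of the transcript that it uses is its length.

**Lemma 1.** *Let $\pi=\pi_t$ determine a small set $V$ and a piece $c\subseteq V$. Then*
$$\mathbb E\,\mathcal W\big(\mathcal L(g^c\mid\pi,z,X_{V\setminus c}),\gamma_{c,z}\big)^2\le C\big(\mathcal I(\pi,V)+\sqrt s\big).$$

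*Proof.* Write $x=X_c$, $y=X_{V\setminus c}$ and $z_c=(z_e)_{e\in c}$. We move $x$ to a fresh sample in two steps. The first step does not look at $z$.

Given $(\pi,y)$, define a reference law $Q$ on pairs $(z,x')$ by drawing $z\sim\nu_{J(y)}$ and then $x'\sim\mathcal N(\lambda z_c,\mathrm{Id})$. Under $Q$, the law of $z$ given $x'$ is
$$\nu':=\nu_{J(y)+J(x')}.$$
Let $Q'$ be the $x'$-marginal of $Q$, conditioned on $\|J(x')\|\le\xi$. By Proposition 2(b), this event has probability at least $\frac12$.

Let $\gamma$ denote the standard Gaussian law in the appropriate dimension. Since $\pi$ is a function of $X$ and determines $c$ and $V$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\mathcal L(x\mid\pi,y)\|\gamma)\le\mathbb E\,\mathrm{KL}(\mathcal L(X\mid\pi)\|\gamma)\le s+\mathrm{KL}(\mathcal L(X)\|\gamma)\le s+\theta N.$$
Under the conditioning that defines $Q'$, the vector $x'-\lambda z_c$ has density at most 2 with respect to $\gamma$. So (4) gives $\mathcal W(Q',\gamma)\le\lambda\sqrt{|c|}+\sqrt{2\log2}$.

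By (4) and the triangle inequality, we can therefore couple $x$ with $x'\sim Q'$, conditionally on $(\pi,y)$, so that $\mathbb E|x-x'|^2\le Cs$. We draw $x'$ independently of $z$ given $(\pi,y,x)$. Put $Y=J(x-x')$ and $|Y|=(Y^2)^{1/2}$. By (2),
$$\mathbb E\operatorname{tr}Y^2\le Cs/N\le C\sqrt s,\qquad \mathbb E\operatorname{tr}|Y|\le\sqrt N\,\mathbb E\|Y\|_F\le C\sqrt s. \tag{5}$$

Let $\rho=\mathcal L(z\mid\pi,y,x)$ and $\nu=\nu_{J(X_V)}$, so that $\mathbb E\,\mathrm{KL}(\rho\|\nu)=\mathcal I(\pi,V)$. By construction, $\rho$ is also the law of $z$ given $(\pi,y,x,x')$. Outside the exceptional event, $\|Y\|\le2\xi\le1$ and the matrices of both $\nu$ and $\nu'$ are tame. Applying (T1) with $M=Y^2$ gives
$$\mathbb E|Yz|^2\le C(\mathcal I(\pi,V)+\sqrt s). \tag{6}$$

We next show that $x'$ is close in law to a fresh sample even when $z$ is given. We have
$$\frac{\nu(z)}{\nu'(z)}=\frac{\exp(\frac12z^\top Yz)}{\mathbb E_{\nu'}\exp(\frac12z^\top Yz)}.$$
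Jensen's inequality in the denominator yields
$$\mathrm{KL}(\rho\|\nu')\le\mathrm{KL}(\rho\|\nu)+\tfrac12\mathbb E_\rho z^\top|Y|z+\tfrac12\mathbb E_{\nu'}z^\top|Y|z.$$
Apply (T1) for $\nu$ to the second term and (T1) for $\nu'$ to the third. With (5), this gives
$$\mathbb E\,\mathrm{KL}(\rho\|\nu')\le C(\mathcal I(\pi,V)+\sqrt s).$$

Now expand the relative entropy of $\mathcal L(z,x'\mid\pi,y)$ with respect to $Q$ by the chain rule, in both orders:
$$\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathcal L(x'\mid\pi,y,z)\,\|\,\mathcal N(\lambda z_c,\mathrm{Id})\big)
&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(z,x'\mid\pi,y)\,\|\,Q\big)\\
&\le\log2+\mathbb E\,\mathrm{KL}\big(\mathcal L(z\mid\pi,y,x')\,\|\,\nu'\big)\\
&\le\log2+\mathbb E\,\mathrm{KL}(\rho\|\nu').
\end{aligned}$$
The last line is convexity, since $\mathcal L(z\mid\pi,y,x')$ is an average of the laws $\rho$.

By (4), we can extend the coupling with a vector $x''$ whose law given $(\pi,y,z)$ is $\mathcal N(\lambda z_c,\mathrm{Id})$, and which satisfies
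$$\mathbb E|x'-x''|^2\le C(\mathcal I(\pi,V)+\sqrt s).$$
The vector $J(x''-\lambda z_c)z$ has conditional law $\gamma_{c,z}$. It differs from $g^c$ by $Yz+J(x'-x'')z$. The first term is bounded by (6). By (2), the second has norm at most $3\sqrt\theta\,|x'-x''|$. ∎

### 4.5 Adding the Cells

Write $\bar U$ for the complement of a set $U$ of positions.

**Lemma 2.** *Let $t\ge1$, and let $\pi_t$ determine a small set $U\supseteq B_t$. Then*
$$\mathbb E\,\mathcal W\big(\mathcal L(g^{\bar U}\mid\pi_t,z,X_U),\gamma_{\bar U,z}\big)^2\le C\Gamma^2(\Psi_{t-1}+\sqrt s).$$

*Proof.* Number the cells at time $t$ by a rule depending only on $\pi_{t-1}$, and remove $U$ from each. This partitions $\bar U$ into pieces $c_1,\dots,c_\Gamma$, some possibly empty. Let $V_i$ be the neighborhood of the $i$th cell. For unused numbers $i$, let it be the union of window $t$ and $B_t$. Put
$$d_i=\mathcal W\big(\mathcal L(g^{c_i}\mid\pi_t,z,X_{\bar c_i}),\gamma_{c_i,z}\big).$$

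*Bounding one term.* The event that the transcript takes a given value is an intersection of conditions, each involving the entries of one segment. Given $z$, the entries are independent. Hence the law of $X_{c_i}$ given $(\pi_t,z,X_{\bar c_i})$ is a Gaussian restricted by the conditions of the segments that meet $c_i$.

If no segment meets $c_i$, then $d_i=0$. Otherwise $c_i\subseteq V_i$, and all these segments lie in $V_i$. The law is then the same as the law given $(\pi_t,z,X_{V_i\setminus c_i})$. Lemma 1, applied with the empty piece in the first case, gives
$$\mathbb E\,d_i^2\le C(\mathcal I(\pi_t,V_i)+\sqrt s).$$

The set $V_i$ is determined by $\pi_{t-1}$ and contains window $t$. So $\pi_t$ is a function of $(\pi_{t-1},X_{V_i})$, and
$$\mathcal I(\pi_t,V_i)=\mathcal I(\pi_{t-1},V_i)\le\Psi_{t-1}.$$

*Summing.* Condition on $(\pi_t,z,X_U)$. Let $\mu_i$ be the law of
$$g^{c_1}+\dots+g^{c_i}+g'_{i+1}+\dots+g'_\Gamma,$$
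where the $g'_j\sim\gamma_{c_j,z}$ are independent of each other and of $X$. Then $\mu_0=\gamma_{\bar U,z}$, and $\mu_\Gamma$ is the conditional law of $g^{\bar U}$.

To compare $\mu_i$ with $\mu_{i-1}$, couple $g^{c_i}$ optimally with $g'_i$ conditionally on $X_{\bar c_i}$. In this coupling $g'_i$ is independent of $X_{\bar c_i}$, and hence of the earlier summands. Therefore
$$\mathcal W(\mu_i,\mu_{i-1})^2\le\mathbb E[d_i^2\mid\pi_t,z,X_U].$$
The triangle inequality and Cauchy–Schwarz complete the proof. ∎

### 4.6 From the Field to the Partition

**Lemma 3.** *Let $\pi=\pi_t$ determine a small set $U$. Then*
$$\mathcal I(\pi,U)\le C\Big(1+\mathbb E\,\mathcal W\big(\mathcal L(g^{\bar U}\mid\pi,z,X_U),\gamma_{\bar U,z}\big)^2\Big).$$

*Proof.* Fix the values of $\pi$ and $X_U$. Let $F(z)$ be the probability that entries on $\bar U$ drawn with hidden vector $z$, together with $X_U$, produce the transcript $\pi$. These Gaussian laws are mutually absolutely continuous, so almost surely $F>0$ everywhere. The law of $z$ given $(\pi,X_U)$ is proportional to $F\nu_{J(X_U)}$.

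Let $n_j\le4N$ be the number of positions of $\bar U$ with endpoint $j$, and write $g=g^{\bar U}$. On $\bar U$, the likelihood ratio of $z^j$ to $z$ is
$$\ell_j(g)=\exp(-2z_jg_j-2\lambda^2n_j).$$
Hence $F(z^j)/F(z)=\mathbb E[\ell_j(g)\mid\pi,z,X_U]$.

Conditionally on $(\pi,z,X_U)$, couple $g$ optimally with $g'\sim\gamma_{\bar U,z}$. Since $g'_j\sim\mathcal N(0,\lambda^2n_j)$, we have $\mathbb E\,\ell_j(g')=1$ and $\mathbb E\,\ell_j(g')^2\le e^{16\theta}$. Jensen's inequality, under the measure with density $\ell_j(g')$, gives
$$\log\frac{F(z^j)}{F(z)}=\log\mathbb E\big[\ell_j(g')e^{-2z_j(g_j-g'_j)}\big]\ge-2\,\mathbb E\big[\ell_j(g')|g_j-g'_j|\big].$$
By Cauchy–Schwarz,
$$\sum_j\big(\log F(z)-\log F(z^j)\big)_+^2\le4e^{16\theta}\,\mathbb E|g-g'|^2,$$
with all expectations still conditional. Now apply (T2) outside the exceptional event, and average. ∎

### 4.7 The Recursion

Lemmas 2 and 3 give $\Psi_t+\sqrt s\le C\Gamma^2(\Psi_{t-1}+\sqrt s)$. Since $\Psi_0=0$ and $w$ is a constant,
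$$\Psi_{Pw}+\sqrt s\le(C\Gamma^2)^{Pw}\sqrt{PaS}\le(2D)^{CDP}\sqrt S. \tag{7}$$

**Theorem 1.** *For every $\kappa$ there is a constant $C$ with the following property. In the bicategorical planted model satisfying (1), every algorithm with $S\ge n$ bits that makes $P\ge1$ fixed or indexed scans, with variety $D\ge1$, has*
$$\mathbb E[\mathrm{ov}]\le(2D)^{CDP}\sqrt{S/nm}.$$

*Proof.* If $N$ is bounded, or $D>\log N$, or $s>N^2$, then the right side exceeds 1 for a suitable $C$. Otherwise (7) applies.

We have $\langle\sigma,v\rangle=\langle z,v'\rangle$ for a vector $v'$ that is determined by $\pi_{Pw}$ and has $|v'|^2\le2$. Take $U=B_{Pw}$. Apply (T1) to $\rho=\mathcal L(z\mid\pi_{Pw},X_U)$ and $M=v'v'^\top$. This gives
$$\mathbb E\langle\sigma,v\rangle^2\le C(\Psi_{Pw}+1).$$
The same holds for $\langle\tau,u\rangle^2$. Divide by $m\ge\sqrt{nm/\kappa}$, use (7), and average over the pairing and the random bits. ∎

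**Corollary 1.** *Under the same assumptions, suppose that $\mathbb E[\mathrm{ov}]\ge\delta$ for a constant $\delta>0$, and that $\Lambda=\log(nm/S)\to\infty$. Then $PD\log(2D)=\Omega(\Lambda)$. In particular:*

*(a) If $D$ is bounded, then $P=\Omega(\Lambda)$.*

*(b) In all cases $P=\Omega(\sqrt{\Lambda/\log\Lambda})$.*

*(c) An oblivious algorithm makes $\Omega(nm\sqrt{\Lambda/\log\Lambda})$ reads.*

*Proof.* Take logarithms in Theorem 1. For (b) use $D\le P$, and for (c) use $P=\lceil T/nm\rceil$. ∎

## 5 Proof of Proposition 2

A small set may contain entire rows, so the norm of $J(X_U)$ need not be small. We first treat matrices consisting of a few nearly orthogonal rows and a small perturbation. We use three known results.

- **Anari et al.** [3, Theorem 2]. There is an absolute $\beta_0>0$ with the following property. Suppose the Hessian of the multilinear extension of $\mathcal H:\{\pm1\}^k\to\mathbb R$ has norm at most $\beta_0$ at every point of the cube. Then the Glauber dynamics for the distribution proportional to $e^{\mathcal H}$ has spectral gap $\Omega(1/k)$. In particular, $\operatorname{Var}f=O\big(\mathbb E\sum_i(f(z)-f(z^i))^2\big)$ for all $f$.
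- **Brascamp–Lieb** [8]. A density $e^{-f}$ on a convex set, with $\nabla^2f\succeq M\succ0$, has covariance at most $M^{-1}$.
- **Bandeira–van Handel** [5]. A symmetric $N\times N$ matrix with independent centered Gaussian entries of standard deviations $b_{ij}$ has expected norm $O\big(\max_i(\sum_jb_{ij}^2)^{1/2}+\max_{ij}b_{ij}\sqrt{\log N}\big)$.

### 5.1 Nearly Orthogonal Rows

Let $[N]=H\cup L$ be a partition, and let $G$ be an $H\times L$ matrix. Write $\widehat G$ for the symmetric matrix with off-diagonal blocks $G,G^\top$ and zero diagonal blocks.

**Lemma 4.** *There is an absolute $\beta>0$ such that, for all $K_1\ge1$ and $\epsilon_1>0$, there are $\xi_0\in(0,1]$ and $K$ with the following property. Suppose that*

*(i) $\|G\|\le K_1$;*

*(ii) every submatrix formed by at most $\epsilon_1N$ columns of $G$ has norm at most $\beta$;*

*(iii) $|H|\le\xi_0N$, the matrix $GG^\top$ is within $\xi_0$ in norm of a diagonal matrix, and $|H|\max_i\sum_jG_{ij}^4\le\xi_0$.*

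*Then every symmetric $J$ with $\|J-\widehat G\|\le\xi_0$ is $K$-tame.*

*Proof.* We choose small constants in the order $\beta,\epsilon,\alpha,\xi_0$. Let $\nu_{J,h}$ be proportional to $e^{\langle h,z\rangle}\nu_J$, and write $\mathfrak m(\rho)$ for the mean of $\rho$. Let
$$\mathcal K=\{h:|h_L|\le4\epsilon\sqrt N\}.$$

**Step 1.** *For $h\in\mathcal K$, the covariance of $\nu_{\widehat G,h}$ has norm at most $K_0=O(K_1^2)$.*

Put $\phi=\log\cosh$ and $x=h_L+G^\top z_H$. The marginal of $z_H$ is proportional to $e^{\mathcal H}$, where $\mathcal H=\langle h_H,z_H\rangle+\sum_j\phi(x_j)$. Its multilinear Hessian has zero diagonal. For $i\ne k$, the $(i,k)$ entry is
$$\sum_jG_{ij}G_{kj}\,\mathbb E\,\phi''\big(x_j+(\zeta-z_i)G_{ij}+(\zeta'-z_k)G_{kj}\big),$$
where $\zeta,\zeta'$ are independent and uniform on $[-1,1]$. The derivatives of $\phi$ are bounded, so by Taylor's theorem this equals
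$$\sum_jG_{ij}G_{kj}\phi''(x_j)-\sum_jG_{ij}G_{kj}\phi'''(x_j)(z_iG_{ij}+z_kG_{kj})+O\Big(\max_l\sum_jG_{lj}^4\Big).$$

We bound the three resulting matrices. Deleting the diagonal at most doubles a norm. By (iii), the third matrix has norm $O(\xi_0)$. The matrix $(G_{ij}^2)$ has Frobenius norm at most $\sqrt{\xi_0}$, so the second has norm $O(K_1\sqrt{\xi_0})$.

The first is the off-diagonal part of $GG^\top-G\operatorname{diag}(\tanh^2x_j)G^\top$. The off-diagonal part of $GG^\top$ has norm at most $2\xi_0$. Outside the $\lfloor\epsilon_1N\rfloor$ largest coordinates of $x$ in absolute value, we have $x_j^2\le|x|^2/(\epsilon_1N)$. So (i) and (ii) give
$$\|G\operatorname{diag}(\tanh^2x_j)G^\top\|\le\beta^2+K_1^2(4\epsilon+K_1\sqrt{\xi_0})^2/\epsilon_1.$$
With small enough constants the Hessian has norm at most $\beta_0$, and [3] applies.

For a vector $v$, put
$$f(z_H)=\mathbb E[\langle v,z\rangle\mid z_H]=\langle v_H,z_H\rangle+\sum_{j\in L}v_j\tanh x_j.$$
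Flipping $z_i$ changes $f$ by
$$-2z_i\big(v_H+G\operatorname{diag}(\phi''(x_j))v_L\big)_i+O\Big(\sum_j|v_j|G_{ij}^2\Big).$$
The squares of these changes sum to $O(K_1^2|v|^2)$, which bounds $\operatorname{Var}f$. Given $z_H$, the other coordinates are independent, so the conditional variance of $\langle v,z\rangle$ is at most $|v|^2$. This proves the claim.

**Step 2.** *There is a constant $K_2$ such that, for $|h_L|\le\epsilon\sqrt N$ and all $v$,*
$$\log\mathbb E_{\nu_{J,h}}e^{\langle v,z-\mathfrak m(\nu_{J,h})\rangle}\le K_2|v|^2+\log4. \tag{8}$$

We absorb the perturbation into a Gaussian field, as in [6]. Put $\Sigma=J-\widehat G+2\xi_0\mathrm{Id}$, whose eigenvalues lie in $[\xi_0,3\xi_0]$. Define
$$\psi_0(h)=\log\sum_ze^{z^\top\widehat Gz/2+\langle h,z\rangle},$$
and, with $\varphi\sim\mathcal N(h,\Sigma)$,
$$\psi(h)=\log\mathbb E\,e^{\psi_0(\varphi)},\qquad\tilde\psi(h)=\log\mathbb E\big[e^{\psi_0(\varphi)};\varphi\in\mathcal K\big].$$
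Up to an additive constant, $\psi$ is the logarithm of the Laplace transform of $\nu_J$.

Completing the square shows that $e^{\tilde\psi(h)-\psi(h)}$ is the probability that $h+\Sigma z+\Sigma^{1/2}g\in\mathcal K$, where $z\sim\nu_{J,h}$ and $g$ is an independent standard Gaussian. If $|h_L|\le2\epsilon\sqrt N$ and $\xi_0$ is small, Markov's inequality shows that this probability is at least $\frac12$. For such $h$, therefore, $\psi-\log2\le\tilde\psi\le\psi$.

By Step 1, $\nabla^2\psi_0\preceq K_0\mathrm{Id}$ on $\mathcal K$. Take $6\xi_0K_0\le1$. We have $\nabla^2\tilde\psi=\Sigma^{-1}\operatorname{Cov}(\varphi)\Sigma^{-1}-\Sigma^{-1}$, where $\varphi$ is now weighted by $e^{\psi_0}$ and restricted to $\mathcal K$. The Brascamp–Lieb inequality gives
$$\nabla^2\tilde\psi\preceq K_0(\mathrm{Id}-K_0\Sigma)^{-1}\preceq2K_0\mathrm{Id}.$$
Thus, when $|h_L|$ and $|v|$ are at most $\epsilon\sqrt N$,
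$$\psi(h+v)+\psi(h-v)-2\psi(h)\le2K_0|v|^2+\log4.$$
By convexity $\psi(h-v)\ge\psi(h)-\langle\nabla\psi(h),v\rangle$, and (8) follows for these $v$. For larger $v$, the exponent in (8) is at most $2\sqrt N|v|\le2|v|^2/\epsilon$.

**Step 3.** *Proof of (T1).* The measure $\nu_J$ has mean zero by symmetry. For $M\ne0$, put $b=1/(8K_2\|M\|)$. With $g$ standard Gaussian, (8) gives
$$\mathbb E_{\nu_J}e^{bz^\top Mz}=\mathbb E_g\mathbb E_{\nu_J}e^{\sqrt{2b}\langle M^{1/2}g,z\rangle}\le4\det(\mathrm{Id}-4bK_2M)^{-1/2}\le4e^{4bK_2\operatorname{tr}M}.$$
Now use (3) and $\|M\|\le\operatorname{tr}M$.

**Step 4.** *Proof of (T2).* We use conservation of entropy along stochastic localization, following Chen and Eldan [9]. Take $\xi_0\le\alpha/2$. Obtain $M$ from $J$ by adding $\xi_0+2K_1^2/\alpha$ to the diagonal on $H$ and $\alpha$ to the diagonal on $L$. Then $M\succeq0$, and $\|M\|$ is bounded by a constant.

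For $0\le t\le1$, observe $y_t=tM^{1/2}z+\omega_t$, where $\omega$ is a standard Brownian motion, and put $h_t=M^{1/2}y_t$. Under the prior $\nu_J$, the posterior at time $t$ is $\nu_t=\nu_{(1-t)J,h_t}$. Under the prior $\rho$, the posterior $\rho_t$ is proportional to $F\nu_t$.

Let $k(t)=\mathbb E\,\mathrm{KL}(\rho_t\|\nu_t)$, with $z\sim\rho$. By the chain rule, $k(0)-k(t)$ is the relative entropy between the two laws of the observed path. In its own filtration, the path has drift $M^{1/2}\mathfrak m(\rho_t)$ under one law and $M^{1/2}\mathfrak m(\nu_t)$ under the other. Girsanov's formula therefore gives
$$-k'(t)=\tfrac12\,\mathbb E\big|M^{1/2}(\mathfrak m(\rho_t)-\mathfrak m(\nu_t))\big|^2.$$

The $L\times L$ block of $M$ has norm at most $2\alpha$. So, except with probability $e^{-N/2}$,
$$|(h_t)_L|\le\big(K_1\sqrt{\xi_0}+\xi_0+\alpha+2\sqrt{2\alpha}\big)\sqrt N\le\epsilon\sqrt N.$$
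The hypotheses of the lemma are preserved when $J$ and $G$ are multiplied by $1-t$. Hence (8) applies to $\nu_t$ on this event, and with (3) it gives
$$|\mathfrak m(\rho_t)-\mathfrak m(\nu_t)|^2\le4K_2\big(\mathrm{KL}(\rho_t\|\nu_t)+\log4\big).$$
Off the event, the left side is at most $4N$. Thus $-k'=O(k+1)$, and so $k(0)=O(k(1)+1)$.

The measure $\nu_1$ is a product, so entropy is subadditive over its coordinates. On two points with probabilities $q_1,q_2$ and values $F_1\ge F_2$,
$$\operatorname{Ent}F\le\operatorname{Cov}(F,\log F)=q_1q_2(F_1-F_2)\log(F_1/F_2)\le q_1F_1\log^2(F_1/F_2).$$
Consequently
$$\mathrm{KL}(\rho_1\|\nu_1)\le\mathbb E_{\rho_1}\sum_j(\log F(z)-\log F(z^j))_+^2.$$
The average of $\rho_1$ is $\rho$, which proves (T2). ∎

### 5.2 Verifying the Conditions

Fix $z$ and a set $U$ of positions. Let $M$ be a submatrix of $J(X_U)$ whose row and column sets are equal or disjoint. Suppose each of its rows and columns involves at most $d\le4N$ positions. Its mean has norm at most $\lambda^2d$, and [5] bounds the expected norm of its centered part. By (2), $\|M\|$ is a $3\lambda$-Lipschitz function of $W$. Gaussian concentration therefore gives, for fixed $b>0$ and large $N$,
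$$\Pr\big[\|M\|>C_1\theta\sqrt{d/N}+b\big]\le\exp\big(-b^2N/(72\theta)\big), \tag{9}$$
where $C_1$ is absolute.

Now let $U=U_0\cup R(I)$ be small. Let $H$ consist of $I$ and the indices that are endpoints of more than $N/\sqrt w$ positions of $U_0$. Then $|H|\le27N/\sqrt w$. Let $L$ be the complement of $H$, and let $G$ be the $H\times L$ block of $J(X_U)$.

For large $w$, each of the following fails with probability at most $e^{-c_0N}$, where $c_0>0$ does not depend on $w$.

- *Condition (i)*, with $K_1=2C_1\theta+1$. This is (9).
- *Condition (ii).* Apply (9) with $b=\beta/2$ and $d=4\epsilon_1N$. Choose $\epsilon_1$ so small that $2C_1\theta\sqrt{\epsilon_1}\le\beta/2$ and the union bound over column sets costs at most half the exponent. Then require $|H|\le\epsilon_1N$. Lemma 4 now fixes $\xi_0$ and $K$, and we put $\xi=\xi_0/3$.
- *The bound $\|J(X_U)-\widehat G\|\le\xi$.* Apply (9) with $b=\xi/2$ to the two diagonal blocks. They have $d=4|H|$ and $d=N/\sqrt w$ respectively.
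- *The bound on $GG^\top$ in (iii).* The mean of $G$ has Frobenius norm $O(\theta w^{-1/4})$, so by (i) it suffices to treat the centered part $G_0$. The matrix $\mathbb E\,G_0G_0^\top$ is diagonal. For a unit vector $v$, the quantity $|G_0^\top v|^2$ is a sum of at most $N$ independent squares of centered Gaussians of variance at most $4\theta/N$. By Bernstein's inequality, it deviates from its mean by more than $\xi_0/4$ with probability $\exp(-\Omega(\xi_0^2N/\theta^2))$. Take a union bound over a $\frac14$-net of size $9^{|H|}$.

There are at most
$$2^{Da}\sum_{i\le11N/w}\binom Ni=\exp(O(N\log w/w))$$
small sets, since $Da=O(\log^2N)$. For large $w$, the four statements therefore hold for all small sets simultaneously, except with exponentially small probability.

Markov's inequality for a high moment shows that, with probability $1-O(N^{-10})$, every index $i$ satisfies $\sum X_e^4=O(N)$, summed over the positions with endpoint $i$. Then $\max_i\sum_jG_{ij}^4=O(\theta^2/N)$ for every $U$. The remaining parts of (iii) follow for large $w$. Since $\xi+2\xi=\xi_0$, Lemma 4 gives part (a) of Proposition 2.

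For part (b), let $c$ be a piece of an atom $A$. Then $\|J(X_c)\|$ is at most the norm of the principal submatrix of $J(X_A)$ on the one or two blocks involved. Apply (9) with $d=8\lceil N/w\rceil$ and $b=\xi/2$, and take a union bound over the at most $2^{Da}w^2$ choices of atom and blocks. ∎

## 6 Extensions

### 6.1 One category

Consider the planted bisection model of [10] on $2N$ vertices, with $p,r$ bounded away from 0 and 1 and $p-r=O(N^{-1/2})$. Pair the vertices as in § 2. The entries joining the two members of a pair carry no signal and can be treated as random bits. Fewer than $2N^2$ positions remain, with four for each pair of endpoints. Sections 4 and 5 apply unchanged, so Theorem 1 holds with $nm$ replaced by $N^2$.

### 6.2 Multi-planted models

Suppose each category has $k$ equal classes, with $k$ fixed, and assume (1). For two colors $i\ne j$, let $\sigma^{ij}$ be the difference of their indicator vectors on the movies. Then $\mathbb E\langle\sigma^{ij},v\rangle^2/m$ obeys the bound of Theorem 1, with $C$ depending also on $k$. The same holds for the people.

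To see this, disclose the vertices of all the other colors. The entries incident to them are independent of how colors $i$ and $j$ are split, so they can be generated from random bits. What remains is a bisection model. Each original scan becomes at most $k^2$ scans of it, if we keep a copy of the state from which an indexed scan was computed. Thus, with boundedly many scans and $o(nm)$ bits, no two classes are told apart.

## 7 Application: A Lower Bound for LSI

LSI represents documents by the leading singular vectors of the term–document matrix [18]. A constant spectral gap is enough for the power method to find them in $O(\log n)$ scans. Our theorem shows that no constant gap makes this possible in oblivious linear time with $o(n^2)$ bits. Write $s_1\ge s_2\ge\cdots$ for the singular values.

**Theorem 2.** *Fix $b\ge2$, and let $n$ be even and large. Consider an algorithm with $S\ge n$ bits that makes $P$ fixed or indexed scans, with variety $D$. Suppose that on every $n\times n$ zero-one matrix with $s_1>bs_2>b^2s_3$, it outputs with probability at least $\frac23$ a unit vector whose inner product with the second right singular vector is at least $\frac12$ in absolute value. Then*
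$$PD\log(2D)=\Omega(\log(n^2/S)).$$

*Proof.* Use the planted model with $m=n$ and $p,r=\frac12\pm\kappa/(2\sqrt n)$. Given the colors, the expected matrix has nonzero singular values $n/2$ and $\kappa\sqrt n/2$, and its second right singular vector is $\sigma/\sqrt n$. The noise has norm $O(\sqrt n)$ with probability $1-o(1)$.

For large $\kappa=\kappa(b)$, the bounds of Weyl and Wedin show that the gap conditions hold and that the second right singular vector is within $\frac14$ of $\pm\sigma/\sqrt n$. The output then has overlap at least $\frac1{16}$ with probability at least $\frac12$. Apply Theorem 1. ∎

We expect $\Omega(\log n)$ scans to be necessary for memory $n^{2-\epsilon}$ whatever the variety. The factor $\Gamma^2$ in Lemma 2 is what prevents our proof from showing this. Sparse graphs and fully adaptive access also remain open.
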